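# The Two Ends of a Markov Chain under Epistemic Independence

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the joint credal set of the first and last variables of a Markov chain under (symmetric) epistemic independence. Chains have finitely many states, and their local credal sets are rational polytopes of strictly positive distributions. For a time-homogeneous chain and a rational function $f$, consider the set of horizons $n$ at which $f(X_1,X_n)$ has positive upper expectation. We show that the sets so obtained are exactly those decidable in time $2^{O(n)}$. We also construct a homogeneous chain in which the credal set of $(X_1,X_n)$ has doubly exponentially many vertices, so that every multilinear program describing it exactly has exponential size.

*Key words:* Sets of probability measures, epistemic independence, Markov chains, multilinear programming, no-signalling correlations

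## 1 Introduction

In a Markov chain the present separates the past from the future, and this usually lets us eliminate intermediate variables one at a time. De Campos and Cozman [7] proved that separation survives under epistemic independence: $X_i$ and $X_k$ are epistemically independent given $X_j$ whenever $i<j<k$. Yet their multilinear program for a binary chain has $O(n2^n)$ constraints, however few variables the query mentions. If we keep only the two ends $X_1$ and $X_n$, how much of this complexity is still visible?

We show that exponential complexity remains, even in a fixed time-homogeneous chain. Throughout, state sets are finite and local credal sets are rational polytopes of strictly positive distributions. Our main result characterizes the sets
$$\{n\ge 2:\ \overline E[f(X_1,X_n)]>0\}$$
for homogeneous chains and rational $f$: they are exactly the sets decidable in time $2^{O(n)}$. For instance, there is a chain in which such an upper expectation is positive when $n$ is prime and zero otherwise.

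Our second result is geometric. The credal set of $(X_1,X_n)$ lies in a space of fixed dimension, but it can have $2^{2^{\Omega(n)}}$ vertices. No exact reformulation as a multilinear program can then avoid exponential growth. Both results concern exact inference, and both use large, though fixed, state sets.

Section 2 gives definitions and reviews earlier work. Section 3 encodes exponentially long recursions by no-signalling correlations, and Sections 4 and 5 place these correlations inside a Markov chain. Section 6 derives the theorems, and Section 7 lists open questions.

## 2 Markov chains and their extensions

A *chain* consists of a set $\mathcal X$ of $d$ states, an initial credal set $K_1$, and separately specified transition credal sets $T_i(x)$, for $i\ge1$ and $x\in\mathcal X$. Each of these is a nonempty polytope of strictly positive distributions on $\mathcal X$, given by rational linear inequalities. The chain is *homogeneous* if $T_i(x)$ does not depend on $i$. It is an *interval chain* if the inequalities only bound probabilities of single states.

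For a closed convex set $K$ of positive measures, $X$ is *epistemically irrelevant* to $Y$ given $Z$ if $K(Y|x,z)=K(Y|z)$ for all $x,z$. *Epistemic independence* is irrelevance in both directions.

**Definition 1** *The epistemic extension $\mathcal E_n$ is the largest credal set on $\mathcal X^n$ such that $K(X_1)=K_1$ and, for all $i<n$, $K(X_{i+1}|X_i=x)=T_i(x)$ and $X_{i+1}$ is epistemically independent of $(X_1,\dots,X_{i-1})$ given $X_i$.*

This is the extension studied in [5,7], and $\overline E$ always refers to it. A *Markov measure* has the form $p(x_1)\prod_i t_{i,x_i}(x_{i+1})$, with $p\in K_1$ and $t_{i,x}\in T_i(x)$. The convex hull of the Markov measures is the *strong extension*, which is contained in $\mathcal E_n$. If we only require the past to be irrelevant to $X_{i+1}$, we get the *extension based on irrelevance*, which contains $\mathcal E_n$.

Later work has concentrated on these two neighbours. Under irrelevance, single-variable inference in trees is polynomial [8], and there is an extensive theory of chains and networks [6,9]. Mauá et al. [13] prove NP-hardness for trees under strong independence and for polytrees under irrelevance. (Their "epistemic extension" is the one based on irrelevance.) For the symmetric concept, de Cooman, Miranda and Zaffalon [10] treat products of marginals.

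Under irrelevance, the upper expectation of $f(X_1,X_n)$ is easy to compute: fix $x_1$ and run the backward recursion of [9]. For a function of $X_n$ alone this recursion is optimized by a Markov measure, so all three extensions agree. Thus two variables is the first case in which the marginals of $\mathcal E_n$ can show anything new.

The following is the recursion of [7, Section 4], written with unnormalized measures so that it becomes linear.

**Lemma 2** *We have $\mathcal E_1=K_1$. A distribution $P$ on $\mathcal X^{n+1}$ belongs to $\mathcal E_{n+1}$ if and only if:*

- **(M)** *its marginal on the first $n$ variables belongs to $\mathcal E_n$;*
- **(F)** *$P(X_{n+1}|\mathbf u,x)\in T_n(x)$ for all $\mathbf u\in\mathcal X^{n-1}$ and $x\in\mathcal X$;*
- **(B)** *for all $x,y$ there is $Q\in\operatorname{cone}\mathcal E_n$ with $P(\mathbf u,x,y)=Q(\mathbf u,x)$ for all $\mathbf u$.*

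**PROOF.** Let $\mathcal F_n$ be the sets defined by this recursion. They are polytopes of positive measures. If a credal set meets the requirements of Definition 1, then by induction its initial marginals lie in $\mathcal F_1,\mathcal F_2,\dots$, because the two directions of irrelevance give (F) and (B).

Conversely, if $Q\in\mathcal F_n$ and $t_x\in T_n(x)$ for each $x$, then $Q(\mathbf u,x)t_x(y)$ belongs to $\mathcal F_{n+1}$. So the marginal of $\mathcal F_{n+1}$ is all of $\mathcal F_n$, and the inclusions of conditional credal sets expressed by (F) and (B) are equalities. Hence $\mathcal F_{n+1}$ meets the requirements. $\square$

A description of $\operatorname{cone}\mathcal E_{n+1}$ thus uses $d^2+1$ copies of a description of $\operatorname{cone}\mathcal E_n$. Consequently $\mathcal E_n$ is a projection of the feasible set of a linear program whose size is $(d^2+1)^{O(n)}$ times a polynomial in the size of the local data.

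## 3 Long recursions and no-signalling boxes

We first describe the recursions to be simulated. A *cost system* consists of an integer $B\ge5$, a finite set $\Gamma$ of labels, and, for each label $\gamma$, a set $\mathcal R(\gamma)$ of *rules* $(\gamma_{-2},\dots,\gamma_2)\in\Gamma^5$.

Given a word $w\in\{0,1\}^m$ with $m\ge1$, put $N=B^m$ and $L=N^3-1$. A *cell* is a pair $(t,j)\in\{0,\dots,L\}\times\mathbb Z_N$. The *initial symbol* $\iota_j$ is a start marker for $j=0$, is $w_i$ for $j=B^{i-1}$ with $1\le i\le m$, and is blank otherwise. Given *prices* $\rho(\iota,\gamma)\in[0,1]$, define costs by $\kappa(0,j,\gamma)=\rho(\iota_j,\gamma)$ and
$$\kappa(t,j,\gamma)=\min\Big\{1,\ \min_{(\gamma_k)\in\mathcal R(\gamma)}\ \sum_{k=-2}^{2}\kappa(t-1,j+k,\gamma_k)\Big\}.\tag{1}$$
Given *rewards* $\pi(\gamma)\in[0,1]$, call $w$ *profitable* if $\pi(\gamma)>\kappa(L,0,\gamma)$ for some $\gamma$.

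**Example 3** Take finitely many predicates $b_r(w)$ decidable in time $2^{O(m)}$. Consider a Turing machine on a circular tape $\mathbb Z_N$ with initial content $\iota$ and its head at cell 0. It copies $w$ to a work track in $O(mN)$ steps and evaluates all the predicates. It then returns to cell 0 and stays there, with the answers in its state. For large enough $B$ there is an $m_0\ge1$ such that, for $m\ge m_0$, this computation fits on the tape and ends within $L$ steps.

Let a label be a tape symbol together with a head state, if the head is present. Let $\mathcal R(\gamma)$ contain the windows whose central cell is updated to $\gamma$, with the update defined arbitrarily on impossible windows. Give price 0 to the correct initial label and price 1 to the others. By induction, $\kappa(t,j,\gamma)$ is 0 for the true label of cell $(t,j)$ and 1 for the others. Let $\pi_r$ be the indicator of the final labels that record $b_r=1$. For $m\ge m_0$, the word $w$ is profitable for $\pi_r$ exactly when $b_r(w)=1$.

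**Example 4** This example uses repeated folding, a known source of polygons with many vertices [4]. Take $B=5$, labels $\mathsf a,\mathsf b,\mathsf c,\mathsf o$, and
$$\mathcal R(\mathsf a)=\{\mathsf{aabbo}\},\quad \mathcal R(\mathsf b)=\{\mathsf{aaaac},\mathsf{bbbbc}\},\quad \mathcal R(\mathsf c)=\{\mathsf{coooo}\},\quad \mathcal R(\mathsf o)=\{\mathsf{ooooo}\}.$$
For $x\in[-1,1]$ and $\epsilon=5^{-L}/4$, give the labels prices $\epsilon(1+x),\epsilon,\epsilon,0$, whatever the initial symbol. All costs are at most $1/2$. In row $t$ they equal $\epsilon a_t(x),\epsilon b_t(x),\epsilon,0$, where
$$a_{t+1}=2a_t+2b_t,\qquad b_{t+1}=4\min(a_t,b_t)+1 .$$
These functions are concave and piecewise linear. Also, $a_t-b_t$ is the $t$th iterate of $x\mapsto2|x|-1$, so it has $2^t-1$ breakpoints. Breakpoints of concave functions cannot cancel in a sum, so $a_L$ has at least $2^{L-1}$ linear pieces. If $\mathsf a$ has reward $y$ and the other labels have reward 0, then $w$ is profitable exactly when $y>\epsilon a_L(x)$.

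We now express profitability through a game with only $2m$ players. A *player* has finite sets $Q$ of questions and $A$ of answers. A *strategy* $e$ gives a distribution $e(\cdot|s)$ on $A$ for each $s\in Q$. For several players, an array $G(\mathbf a|\mathbf s)$ is *no-signalling* if, for each $i$, its sum over $a_i$ does not depend on $s_i$. It is a *box* if, in addition, each $G(\cdot|\mathbf s)$ is a probability distribution [14].

The strategies of one player span the arrays whose sum over answers is independent of the question. Taking tensor products, the no-signalling arrays are exactly the linear combinations of products of strategies (see [2]).

A *payoff* is a function $\Phi(e_1,\dots,e_k)$ that is affine in each strategy. It can be written as $\sum_{\mathbf s,\mathbf a}\phi(\mathbf s,\mathbf a)\prod_ie_i(a_i|s_i)$, and we put
$$G(\Phi)=\sum_{\mathbf s,\mathbf a}\phi(\mathbf s,\mathbf a)G(\mathbf a|\mathbf s),\qquad \omega(\Phi)=\max_{G\text{ a box}}G(\Phi).$$
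By the preceding paragraph, $G(\Phi)$ does not depend on the choice of $\phi$ when $G$ is no-signalling.

A *player matrix* is a matrix whose entries are rational affine functions of one player's strategy. In a product of player matrices, **every factor has its own player**, even when a matrix is repeated.

The next lemma adapts the two-prover test of Ito, Kobayashi and Watrous [11], in which one prover reports the inputs of a gate and the other its value. We need acceptance to give a strictly positive payoff, so we combine their test with the flow formulation of dynamic programming [12].

**Lemma 5** *For each cost system there are square player matrices $M_0,M_1,M_2$ with common question and answer sets, a rational row vector $\alpha$, and a column vector $\beta(\rho,\pi)$, such that for all $w,\rho,\pi$,*
$$\omega\big(\alpha\,M_{w_1}M_2\,M_{w_2}M_2\cdots M_{w_m}M_2\,\beta(\rho,\pi)\big)>0\iff w\text{ is profitable}.$$
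*The entries of $\beta$ are rational affine functions of $(\rho,\pi)$ with values in $[-1,1]$.*

**PROOF.** Consider first two players, Alice and Bob, whose questions are cells. Alice answers "idle" or a tuple in $\Gamma^5$. Bob answers "idle" or a pair $(\gamma,k)$ with $|k|\le2$. The payoff is the sum, over all pairs of questions, of the following expected amounts.

- (a) If both are asked $(t,j)$ with $t\ge1$, they are fined 1 when Bob answers $(\gamma,k)$ and Alice's answer is not in $\mathcal R(\gamma)$.
- (b) If Alice is asked $(t,j)$ and Bob is asked $(t-1,j+k)$ with $|k|\le2$, they are fined 1 when Alice answers $(\gamma_{-2},\dots,\gamma_2)$ and Bob does not answer $(\gamma_k,k)$.
- (c) If both are asked $(0,j)$, they pay $\rho(\iota_j,\gamma)$ when Bob answers $(\gamma,k)$.
- (d) If both are asked $(L,0)$, they receive $\pi(\gamma)$ when Bob answers $(\gamma,k)$.

In (b) the questions determine $k$, because $N\ge5$.

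Suppose $w$ is not profitable, and fix a box. Each player's answer distribution depends only on that player's question, so we can define
$$q(t,j,k)=\sum_\gamma\kappa(t,j,\gamma)\Pr[\text{Bob answers }(\gamma,k)\text{ to }(t,j)],$$
$$p(t,j,k)=\sum_{\boldsymbol\gamma\in\Gamma^5}\kappa(t-1,j+k,\gamma_k)\Pr[\text{Alice answers }\boldsymbol\gamma\text{ to }(t,j)].$$
From (1) and $0\le\kappa\le1$ we get, for $t\ge1$,
$$\sum_kq(t,j,k)\le\sum_kp(t,j,k)+\text{expected fine in (a)},$$
$$p(t,j,k)\le q(t-1,j+k,k)+\text{expected fine in (b)}.$$
Adding all these inequalities shows that $\sum_{j,k}q(L,j,k)$ is at most the total fine plus $\sum_{j,k}q(0,j,k)$. The last sum is the total payment in (c). The receipt in (d) is at most $\sum_kq(L,0,k)$. Hence the payoff is at most zero.

Suppose instead that $\kappa(L,0,\gamma)<\pi(\gamma)\le1$. Unfolding the minima in (1) gives a 5-ary tree whose leaves have total price $\kappa(L,0,\gamma)$. Each tree node has a cell, a label, an index $k$ as a child (0 for the root), and a rule unless it is a leaf.

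Asked a cell, each player picks each tree node at that cell with probability $5^{-L}$, and is otherwise idle. Alice reports the rule, and is idle in row 0. Bob reports the label and index. In (a), couple their choices so that they pick the same node. In (b), couple them so that whenever Alice picks a node, Bob picks its $k$th child. This is possible because distinct nodes have distinct children. For other pairs of questions, let the choices be independent. These couplings form a box that is never fined, and its payoff is $5^{-L}(\pi(\gamma)-\kappa(L,0,\gamma))>0$.

Now split each of the two players into $m$ players. Write $t$ in base $B^3$ and $j$ in base $B$. Player $2i-1$ is asked the $i$th least significant digits of Alice's cell, and player $2i$ those of Bob's cell. Encode answers in a cyclic group $A$, with surplus elements meaning "idle". Alice's answer is the sum of the odd players' answers, and Bob's is the sum of the even players' answers.

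A box for the $2m$ players induces a box for Alice and Bob. Every two-player box arises in this way: split each of its two answers into $m$ uniformly random summands. Summing out one summand then removes all dependence on that team's questions, so the result is no-signalling.

Finally, a finite automaton can compute the amounts (a)–(d) by reading questions and answers in order, with $w_i$ supplied at player $2i-1$. It stores the previous question and the two running sums. It also stores the carries and flags needed to compare the cells, to recognize $t=0$ and the cell $(L,0)$, and to find $\iota_j$. Let each $M_b$ be $\sum_{s,a}e(a|s)M_{b,s,a}$, where $M_{b,s,a}$ is the corresponding 0–1 transition matrix. Let $\alpha$ indicate the initial state, and let $\beta$ give the amount due in each final state. $\square$

## 4 Removing hidden memory

The automaton in Lemma 5 has a state that the players do not see, so the same probability $e(a|s)$ is used in many of its states. A chain offers nothing of this kind, because its rows are separately specified. It can only imitate matrices of the following form.

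**Definition 6** *A player matrix is simple if it can be written as $C+\sum_{s,a}e(a|s)\,u_sv_{s,a}$, with a rational matrix $C$, rational columns $u_s$ and rational rows $v_{s,a}$.*

To restore the hidden state, we put a *writer* before each player and a *reader* after it. A penalty makes it optimal for these two to share a box of Popescu–Rohrlich type [14], and that box carries the state past the player in the middle. The use of tested no-signalling correlations as a private resource is familiar from cryptography [3]. Here we need an exact identity.

**Lemma 7** *Take finitely many $D\times D$ player matrices with common question and answer sets, and a row vector $\alpha$. There is a rational $\delta>0$ with the following property. To each given matrix $M$ one can assign a product $\widehat M$ of three simple player matrices so that*
$$\omega\big((1,0,\alpha)\,\widehat M_1\cdots\widehat M_k\,(0,1,\beta^\top)^\top\big)=(4\delta^3)^k\,\omega(\alpha M_1\cdots M_k\beta)$$
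*for every nonempty sequence $M_1,\dots,M_k$ of given matrices and every $\beta\in[-1,1]^D$. The sizes, questions and answers of the three factors do not depend on $M$.*

**PROOF.** Write $M=\sum_{s,a}e(a|s)M_{s,a}$. Let $H_0$ be the invertible $D\times D$ matrix with entries $1$ on and above the diagonal and $-1$ below it. Put
$$I=\{1,\dots,D\}\times Q\times\{\pm1\},\qquad J=\{1,\dots,D\}\times Q\times A\times\{\pm1\}.$$
For $i=(q,s,\sigma)\in I$, $j=(q',s',a,\sigma')\in J$ and $1\le p\le D$, with brackets denoting indicators, define
$$H(i,j)=H_0(q,q'),\qquad C(i,j)=\sigma\sigma'[s=s']\,e(a|s),$$
$$U(p,i)=\sigma[p=q],\qquad V(j,p)=\sigma'(H_0^{-1}M_{s',a})(q',p).$$

The writer has questions $I$, the reader has questions $J$, and both answer $\pm1$. Let $\xi_i$ and $\zeta_j$ be their mean answers, and let $\xi,\zeta$ be the diagonal matrices with these entries. With $\mathbf 1$ a column of ones, set
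$$\widehat M=
\begin{pmatrix}1&-|I||J|&\mathbf 1^\top\xi\\0&1&0\\0&0&\delta U\xi\end{pmatrix}
\begin{pmatrix}1&0&0\\0&1&0\\0&0&H+\delta C\end{pmatrix}
\begin{pmatrix}1&0&0\\0&1&0\\0&\zeta\mathbf 1&\delta\zeta V\end{pmatrix}.$$
The outer factors are simple, because $\xi_i$ occurs in one column and $\zeta_j$ in one row. The middle factor is simple, with $u_s(q,s'',\sigma)=\sigma[s''=s]$. Writing $Y=\xi(H+\delta C)\zeta$, we have
$$\widehat M=\begin{pmatrix}1&\mathbf 1^\top Y\mathbf 1-|I||J|&\delta\mathbf 1^\top YV\\0&1&0\\0&\delta UY\mathbf 1&\delta^2UYV\end{pmatrix}.\tag{2}$$

Let $\Psi$ be the payoff on the left of the claimed identity, and let $\Phi=\alpha M_1\cdots M_k\beta$. Obtain $\Psi^*$ from $\Psi$ by replacing each $\xi_i\zeta_j$ by $H(i,j)$, in every factor $\widehat M_l$. This turns $Y$ into $\mathbf 1\mathbf 1^\top+\delta\,H\circ C$, where $\circ$ is the entrywise product.

Summing over the signs $\sigma,\sigma'$ shows that $U\mathbf 1=0$, that $\mathbf 1^\top V=0$, and that $H\circ C$ has zero row and column sums. It also gives $U(H\circ C)V=4M$. So (2) becomes $\operatorname{diag}(1,1,4\delta^3M)$, and
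$$\Psi^*=(4\delta^3)^k\Phi.$$
The replacement is realized by giving each writer–reader pair, independently of all other players, the box $(1+aa'H(i,j))/4$ on answers $a,a'=\pm1$. Hence $\omega(\Psi)\ge\omega(\Psi^*)$.

For the reverse inequality, let $E_{12}$ be the matrix whose only nonzero entry is a 1 in position $(1,2)$. Write
$$\widehat M_l=\operatorname{diag}(1,1,0)-Z_lE_{12}+\delta W_l,\qquad Z_l=\sum_{i,j}\big(1-H(i,j)\xi_i\zeta_j\big),$$
where $\xi,\zeta$ belong to the $l$th pair. The entries of $W_l$ are combinations of the monomials $\xi_i\zeta_j$ and $\xi_i\zeta_je(a|s)$. The absolute values of all their coefficients sum to at most a constant $c$, uniformly in $\delta\le1$.

Both $E_{12}$ and $W_l$ have zero first column and zero second row. So a nonzero term in the expansion of $\Psi$ consists of diagonal factors together with either a single $E_{12}$ or a single consecutive run of factors $W_l$. Thus
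$$\Psi=-\sum_lZ_l+\sum_{S}\Psi_S,$$
where $S$ ranges over the nonempty intervals of $\{1,\dots,k\}$. Each $\Psi_S$ is a combination of products with one monomial for each $l\in S$. Its absolute coefficients sum to at most $c'(c\delta)^{|S|}$, where $c'=\max(1,\|\alpha\|_\infty)$.

Fix a box $G$ and one such product $\mu$. No player occurs twice in $\mu$. Therefore $G(\mu)$ is the expectation, under a single tuple of questions, of a product of random variables bounded by 1 in absolute value. Replacing the $l$th pair's factor $\xi_i\zeta_j$ by $H(i,j)$ changes this expectation by at most
$$G\big(1-H(i,j)\xi_i\zeta_j\big)\le G(Z_l).$$
Each $l$ lies in at most $r$ intervals of length $r$, so
$$G(\Psi)\le G(\Psi^*)-\Big(1-c'\sum_{r\ge1}r(c\delta)^r\Big)\sum_lG(Z_l).$$
Choose $\delta$ so small that the bracket is positive. This choice does not depend on $k$ or $\beta$. Since $G(Z_l)\ge0$, we get $\omega(\Psi)\le\omega(\Psi^*)$. $\square$

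## 5 From boxes to Markov chains

We now show that boxes describe the directions in which one can leave a particular boundary point of $\mathcal E_n$. Signed matrices enter the chain as perturbations of the uniform transition matrix, a device due to Turakainen [16] that is also used in [1].

**Lemma 8** *Let $F_1,\dots,F_p$ be simple player matrices whose product is square. Let $\alpha$ be a rational row vector, and let $n_0\ge2$. There are a homogeneous interval chain and a rational function $g$ on its states with the following property.*

*Take any columns $\beta_0,\dots,\beta_{3p-1}$, and any numbers $c_n$ with $c_n=0$ for $n>n_0$. For $n=2+3pm+r$, with $m\ge0$ and $0\le r<3p$, put*
$$\Phi_n=\alpha(F_1\cdots F_p)^m\beta_r+c_n .$$
*Then there is a function $h$, depending linearly and with rational coefficients on the $\beta_r$ and $c_n$, such that $\overline E[g(X_1)h(X_n)]$ is positive if $\omega(\Phi_n)>0$ and is zero otherwise.*

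**PROOF.** *The chain.* After adjusting $C$ and the rows $v_{s,a}$, write each $F_l$ as
$$C+\sum_{s,a}u_s\big(|A|e(a|s)-1\big)v_{s,a},$$
where all data depend on $l$. We build a weighted directed graph with layers indexed by $l$ modulo $p$, using a small rational $\varepsilon>0$.

Layer $l$ has a *base node* $(l,q)$ for each row $q$ of $F_l$, *question nodes* $(l,s)$, and *answer nodes* $(l,s,a)$. Its edges are
$$(l,q)\xrightarrow{\ \varepsilon u_s(q)\ }(l,s)\xrightarrow{\ |A|e(a|s)-1\ }(l,s,a)\xrightarrow{\ \varepsilon v_{s,a}(q')\ }(l+1,q').$$
Each base node also has two private relay nodes, with edges
$$(l,q)\xrightarrow{\ 2\varepsilon\ }\bullet\xrightarrow{\ 1/2\ }\bullet\xrightarrow{\ \varepsilon C(q,q')\ }(l+1,q').$$
The walks of length three between consecutive base layers thus have total weight matrix $\varepsilon^2F_l$.

Attach to each $(1,q)$ a dead-end path of $3p-1$ edges, and add a separate path $y_2\to\dots\to y_{n_0}$. All these edges have weight $\varepsilon$. Add two nodes $x^+,x^-$ with no incoming edges. Join $x^\pm$ to each $(1,q)$ with weight $\pm\varepsilon\alpha(q)$, and to $y_2$ with weight $\pm\varepsilon$. Choose $\varepsilon$ so that the absolute weights leaving any node, other than a question node, sum to less than 1.

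The $d$ states are these nodes and one more state $*$. Let $\Lambda$ be the weight matrix, with a zero row for $*$ and with the column of $*$ chosen so that all rows sum to zero. The transition probabilities are
$$t_x(y)=\big(1+\Lambda(x,y)\big)/d .$$
Only question nodes have imprecise rows. Such a row gives each of its answer nodes a probability in $[\frac1{2d},\frac3{2d}]$, and every other state probability $\frac1d$. In particular, *every transition into a question node has a precise probability*.

Let $K_1$ consist of the distributions $p_\theta$, for $0\le\theta\le1$, with $p_\theta(x^\pm)=(1\pm\theta/2)/d$ and $p_\theta=1/d$ elsewhere. Put $g(x^\pm)=1$, $g(*)=-2$, and $g=0$ elsewhere.

Put $h=\beta_r(q)$ at distance $r$ along the dead-end path of $(1,q)$, including $r=0$. For $n=2+3pm+r\le n_0$, put $h(y_n)=\varepsilon^{-pm}c_n$. Put $h=0$ elsewhere.

Fix $n$ and a Markov measure with initial distribution $p_\theta$. For $1\le i\le pm$, let $e_i$ be the strategy it uses at time $3i$ in layer $i$ modulo $p$. The row vector $gp_\theta$ (a pointwise product) has sum zero. On such vectors each transition acts as $\Lambda/d$ and preserves the zero sum. Moreover, $(gp_\theta)\Lambda=(\theta/d)\Lambda(x^+,\cdot)$. Summing over walks from $x^+$ gives
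$$E[g(X_1)h(X_n)]=\lambda_n\,\theta\,\Phi_n(e_1,\dots,e_{pm}),\qquad\lambda_n=d^{-n}\varepsilon^{1+2pm+r}>0.\tag{3}$$
This is an algebraic identity, so it also holds for strategies outside the intervals. Taking $\theta=0$ shows that the upper expectation is nonnegative.

*Every member of $\mathcal E_n$ is a linear combination of Markov measures.* This is clear for $n\le2$. Take $P\in\mathcal E_{n+1}$ with $n\ge2$ and marginal $P'$, and fix some $t_x\in T(x)$ for each $x$. By induction, $P'(\mathbf u,x)t_x(y)$ is such a combination. Its difference from $P$ vanishes unless $x$ is a question node.

Fix a question node $x$, and let $\tau(x')>0$ be the precise probability of moving from $x'$ to $x$. Apply (B), and then apply (M) and (F) in $\mathcal E_n$. This gives
$$P(\mathbf u,x,y)-P'(\mathbf u,x)t_x(y)=\tau(u_{n-1})\,\Delta(\mathbf u,y),$$
where each column $\Delta(\cdot,y)$ lies in the span of $\mathcal E_{n-1}$. By (F), each row $\Delta(\mathbf u,\cdot)$ lies in the span of $T(x)-t_x$. So $\Delta$ lies in the tensor product of these two spaces. By induction, it is a combination of terms $R(\mathbf u)(t(y)-t_x(y))$, with $R$ Markov and $t\in T(x)$. Each term contributes the difference of two Markov measures that differ only in the row of $x$ at the last step. This proves the claim.

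*A positive expectation yields a box.* Write $P\in\mathcal E_n$ as $\sum_\ell z_\ell P_\ell$, where $P_\ell$ is Markov with parameters $\theta_\ell$ and $e_i^\ell$. The array
$$G(\mathbf a|\mathbf s)=\sum_\ell z_\ell\,\theta_\ell\prod_ie_i^\ell(a_i|s_i)$$
is no-signalling, and (3) gives $E_P[g(X_1)h(X_n)]=\lambda_nG(\Phi_n)$. We show that $G\ge0$.

Let $\mathbf v=(x_2,\dots,x_n)$ visit $(i,s_i)$ at time $3i$ and $(i,s_i,a_i)$ at time $3i+1$, for $1\le i\le pm$. Let it sit at $x^+$ at all other times. Along $(x^\pm,\mathbf v)$, every transition has probability $1/d$, except those from questions to answers. Hence
$$P(x^+,\mathbf v)-P(x^-,\mathbf v)=d^{-n}\Big(\prod_i|A_i|\Big)G(\mathbf a|\mathbf s).$$
The left side is nonnegative for every $P\in\mathcal E_n$ and every $\mathbf v$ that begins with $x^+$. Indeed, for $n=2$ it equals $\theta/d^2$, and (B) carries the inequality from $n$ to $n+1$. So $G$ is a nonnegative multiple of a box, and a positive expectation forces $\omega(\Phi_n)>0$.

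*A box yields a member of $\mathcal E_n$.* Let $P_{\theta,\mathbf e}$ start from $p_\theta$, use $e_i$ at time $3i$ in layer $i$ modulo $p$, and use uniform answers everywhere else. Put $R_{\mathbf e}=P_{1,\mathbf e}-P_{0,\mathbf e}$. Each entry of $R$ is a payoff. Let $\bar P$ be the Markov measure with $\theta=0$ and all answers uniform. For a box $G$, define entrywise
$$P_{\eta,G}=\bar P+\eta\,G(R).$$
By (3), this gives $g(X_1)h(X_n)$ the expectation $\eta\lambda_nG(\Phi_n)$. It remains to show that $P_{\eta,G}\in\mathcal E_n$ for small $\eta>0$.

We prove by induction on $k\le n$ that, for every box $G$, the marginal $P^k_{\eta,G}$ on the first $k$ variables lies in $\mathcal E_k$ for all sufficiently small $\eta\ge0$. For $k=1$ this marginal is $p_\eta$. In passing from $k$ to $k+1$, condition (M) is the induction hypothesis. We have
$$P^{k+1}_{\eta,G}(\mathbf u,x,y)=P^k_{\eta,G}(\mathbf u,x)\,\bar P(X_{k+1}=y|X_k=x),$$
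unless $k=3i$, $x=(i,s)$ and $y=(i,s,a)$ for some $i\le pm$.

In that remaining case, fixing $s_i=s$ and $a_i=a$ in $G$ leaves $\nu$ times a box for the other players, with $0\le\nu\le1$. Complete that box to a box $G'$ by giving player $i$ any strategy. The first $k$ variables do not involve $e_i$, so
$$P^{k+1}_{\eta,G}(\mathbf u,x,y)=\tfrac1d\,P^k_{\eta\nu|A_i|,\,G'}(\mathbf u,x).$$
In both cases, (B) follows from the induction hypothesis. Only finitely many boxes $G'$ occur, so a common bound on $\eta$ exists.

Finally, the conditional distribution of $X_{k+1}$ given $(\mathbf u,x)$ differs from that of $\bar P$ only on the answer nodes of $x$. There it tends to $1/d$ as $\eta\to0$. So (F) holds for small $\eta$. $\square$

The proof allows the precise rows to vary with time. Suppose that each of the $m$ periods uses one of finitely many lists $F_1,\dots,F_p$ with the same sizes, questions and answers. Choose a common $\varepsilon$, and use the weights of the $i$th period's list for the transitions at times $3p(i-1)+2,\dots,3pi+1$. The conclusion then holds for the resulting non-homogeneous chain, with the same states, $g$ and $h$.

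## 6 The two ends of a chain

We can now identify the horizons at which a fixed function of the two ends has positive upper expectation.

**Theorem 9** *For $S\subseteq\{2,3,\dots\}$, the following are equivalent.*

1. *There are a homogeneous chain and a rational function $f$ with $S=\{n\ge2:\overline E[f(X_1,X_n)]>0\}$.*
2. *Membership of $n$ in $S$ is decidable in deterministic time $2^{O(n)}$.*
3. *There are a homogeneous interval chain and rational functions $g,h$ such that $\overline E[g(X_1)h(X_n)]$ is positive for $n\in S$ and zero for all other $n\ge2$.*

**PROOF.** Clearly 3 implies 1. Solving the linear program of Section 2, in time polynomial in its size, shows that 1 implies 2.

Assume 2. Apply Example 3 to the predicates $b_r(w)=[\,2+18|w|+r\in S\,]$, for $0\le r<18$. Apply Lemma 5 to the resulting cost system, and Lemma 7 to its matrices. Let $F_1,\dots,F_6$ be the simple factors of $\widehat M_0\widehat M_2$, and let $\beta_r=(0,1,\beta(\rho,\pi_r)^\top)^\top$. Taking $w=0^m$ with $m\ge m_0$, we obtain
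$$\omega\big((1,0,\alpha)(F_1\cdots F_6)^m\beta_r\big)>0\iff 2+18m+r\in S.$$
Put $n_0=18m_0+1$. For $n\le n_0$, choose a rational $c_n$ of large absolute value, positive exactly when $n\in S$. Lemma 8 now gives 3. $\square$

For a precise homogeneous chain, $E[f(X_1,X_n)]$ is a linear recurrence sequence (see [1]). The Skolem–Mahler–Lech theorem says that the zero set of such a sequence is eventually periodic, so only eventually periodic sets could occur in statement 3. Under irrelevance, the set in statement 1 is decidable in time polynomial in $n$. Under independence, Theorem 9 and the time hierarchy theorem give, for every $c>1$, a fixed chain and a fixed $f$ for which no algorithm finds the sign in time $O(c^n)$.

A lower bound on time does not exclude a small multilinear program, as such a program could be hard to construct or to solve. The next theorem does exclude it.

**Theorem 10** *There are a homogeneous interval chain and a constant $c>0$ such that, for all sufficiently large $n$:*

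1. *the marginal $K(X_1,X_n)$ of $\mathcal E_n$ has at least $2^{2^{cn}}$ vertices;*
2. *every multilinear program, even with real coefficients, whose feasible set has $K(X_1,X_n)$ as a linear image has at least $2^{cn}$ variables and constraints in total.*

**PROOF.** Apply Lemmas 5, 7 and 8 to the cost system of Example 4, as in the previous proof. Take all $\beta_r$ equal and all $c_n=0$. The chain does not depend on the prices or rewards.

Fix $n=2+18m+r$ with $m\ge1$. We obtain functions $f_{x,y}$ that depend affinely on $(x,y)\in[-1,1]\times[0,1]$ and satisfy
$$\overline E[f_{x,y}(X_1,X_n)]\le0\iff y\le\epsilon a_L(x).$$
The left side is a conjunction of affine inequalities in $(x,y)$, one for each vertex of $K(X_1,X_n)$. Since $0<\epsilon a_L\le1/2$, each linear piece of $a_L$ needs its own inequality. So there are at least $2^{L-1}$ vertices, where $L=125^m-1$. This proves 1.

For 2 we use the following case of quantifier elimination [15]. When the number of free variables is fixed, an existential formula over the reals with $v$ quantified variables and $s\ge2$ polynomials of degree at most $D\ge2$ is equivalent to a quantifier-free formula in $(sD)^{O(v)}$ polynomials of degree $(sD)^{O(v)}$.

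A multilinear program with $z$ variables and constraints in total has degree at most $z$. So it yields a quantifier-free description of $K(X_1,X_n)\subset\mathbb R^{d^2}$ by polynomials whose degrees sum to $2^{O(z\log z)}$. Restrict these polynomials to the affine hull of the polytope, and discard those that vanish identically there.

The product of the remaining polynomials vanishes on the relative boundary, because all their signs are locally constant wherever it is nonzero. It is therefore divisible by the equation of every facet, and there are $2^{O(z\log z)}$ facets. Each vertex is determined by at most $d^2$ facets, so there are also $2^{O(z\log z)}$ vertices. By statement 1, $z\log z\ge2^{\Omega(n)}$, and 2 follows after decreasing $c$. $\square$

Both bounds are tight up to the constant $c$, by the linear program of Section 2. Under irrelevance, the same marginal is described by a linear program of size $O(n)$ in the variables $P(x_1,x_i,x_{i+1})$.

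The construction also settles the complexity question raised in [7] for chains listed node by node.

**Corollary 11** *Given a chain $X_1,\dots,X_n$, not necessarily homogeneous, and a rational $f$, deciding whether $\overline E[f(X_1,X_n)]>0$ is EXPTIME-complete. Hardness holds for a fixed state set, a fixed $f$, and local models drawn from a fixed finite list.*

**PROOF.** Membership follows from Section 2. By padding, some EXPTIME-complete language is decidable in time $2^{O(m)}$. Use it as the predicate in Example 3, and apply Lemmas 5 and 7. Given $w$ of length $m\ge m_0$, take $n=2+18m$ and use the factors of $\widehat M_{w_i}\widehat M_2$ in period $i$, as described after Lemma 8. The upper expectation is positive exactly when $w$ is in the language. The finitely many shorter words are handled directly. $\square$

## 7 Conclusion

Separation does not make exact variable elimination efficient under epistemic independence. The two ends of a fixed homogeneous chain can encode any property of the horizon that is decidable in time $2^{O(n)}$, and no other. Their joint credal set can require exponentially large multilinear programs. The exponential growth in [7] thus belongs to the model, and it comes from the backward judgements of irrelevance.

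Two questions remain. Our chains have many states, and we do not know whether similar behaviour occurs in binary chains. Also, the positive expectations that we exhibit are extremely small, so our results leave open the cost of approximating two-variable inferences to a prescribed accuracy.
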